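# An algorithmic barrier, May's bound and aging in the Lotka–Volterra model with Gaussian non-reciprocal interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ Lotka–Volterra species without migration. Their couplings have strength $\sigma$ and are drawn from the real Gaussian elliptic ensemble with any symmetry parameter $-1<\eta<1$. We prove that, for $\sigma>\sigma_c=\sqrt2/(1+\eta)$, no algorithm that applies the coupling matrix to $o(N)$ vectors finds an approximate uninvadable stationary state. For $\sigma<\sigma_c$, a bounded number of such products suffices. We then assume an explicit lower bound on the mean competition, and obtain three results on the dynamics, valid with high probability at all ages between a large constant and $N^{1/20}$. First, at most times the fraction of abundant species asymptotically obeys May's bound $1/[\sigma(1+\eta)]^2$. Second, for $\sigma>\sigma_c$ the system ages: correlations relax on time differences proportional to the age, and a positive fraction of species recovers from abundances exponentially small in the age. Third, for $\eta=0$ there is, on average over the waiting time, no relaxation on any shorter time scale.

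**Contents.** 1. Introduction. 2. The Lotka–Volterra model with non-reciprocal interactions. 3. Analytical framework for the model dynamics. 4. Results. 5. Summary and discussion. Appendix.

## 1. Introduction

Ecosystems and neural networks are often modelled by many differential equations coupled through a random matrix $J$. When $J$ is symmetric, the dynamics usually descends an energy landscape, and it may age, meaning that its relaxation time grows with the time elapsed since preparation. Non-reciprocal couplings remove the landscape, and they suppress aging in the spin-glass models of [1, 2].

Stariolo and Metz [3] recently solved the zero-temperature spherical model with an arbitrary correlation $\eta$ between $J_{ij}$ and $J_{ji}$. For $|\eta|<1$ they found that time-translation invariance is broken, although correlations decay exponentially. Their solution uses the linearity of the model. They asked how stationary states are related to the dynamics, and whether nonlinear asymmetric systems, such as ecosystems, can age.

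The standard random ecosystem is the Lotka–Volterra model. Mean-field calculations predict that its stationary state loses stability at the coupling strength

$$\sigma_c=\frac{\sqrt2}{1+\eta}$$

[4, 5]. Beyond this point, Kac–Rice calculations predict exponentially many stationary states [6, 7], and numerical solutions show aging [8]. The closest work to ours is that of Arnoulx de Pirey and Bunin [9, 10], who traced this aging to near-extinctions. Their scaling theory, developed mainly for $\eta=0$, predicts a single slow time scale and a number of abundant species below May's stability bound [11]. It assumes that the slow scaling limit exists. On the rigorous side, [12, 13] describe the equilibrium in the range $\sigma<1/\sqrt{2(1+\eta)}$, which lies below $\sigma_c$.

Two difficulties arise above $\sigma_c$. For $\eta\ne0$, the field on a species contains a memory term, so its distribution is not Gaussian and is not known. Moreover, the dynamics selects the abundant species, so their interaction matrix cannot be treated as a fresh random matrix.

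We address both difficulties by studying all states that can be computed from $o(N)$ products $Jv$. For every $|\eta|<1$, we show that the memory term at any such uninvadable stationary state reduces to an instantaneous self-interaction. This identifies $\sigma_c$ as the exact threshold for finding these states (Theorem 1). We also show that, if the mean competition is large enough, the trajectory up to time $N^{1/20}$ can be computed from $o(N)$ products. On this time range we deduce May's bound at most times, with no stability assumption (Theorem 2), and aging for all $\sigma>\sigma_c$ (Theorem 3). For $\eta=0$ we also exclude faster relaxation, in a time-averaged sense (Theorem 4).

Several ingredients come from earlier work. Gaussian conditioning is due to Bolthausen [14], and its elliptic version appears in [13]. Lower bounds on matrix–vector products were developed for eigenvector problems in [15]. Our interruption of an algorithm at an intermediate stage is inspired by incremental message passing [16] and by hardness proofs for Lipschitz algorithms [17, 18], although we impose no Lipschitz condition. Time averages and Volterra's function are classical tools [19], and the description of log-abundances as reflected paths is from [10].

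Section 2 defines the model. Section 3 gives a representation of finite systems and analyses it as $N\to\infty$. Section 4 states and proves the main results, and Section 5 discusses them. The Appendix proves the finite-size estimates.

## 2. The Lotka–Volterra model with non-reciprocal interactions

For vectors in $\mathbb R^N$ we write

$$\langle f,f'\rangle=\frac1N\sum_i f_if_i',\qquad \|f\|^2=\langle f,f\rangle,\qquad \langle f\rangle=\langle f,1\rangle .$$

Products, inequalities and scalar functions act componentwise, and scalars are identified with constant vectors. "With high probability" means with probability tending to one as $N\to\infty$.

The abundances $x(t)$ evolve according to

$$\dot x=x\,(1+Ax),\qquad Af=-f-\mu\langle f\rangle+\sigma Jf, \tag{1}$$

with $\sigma,\mu>0$. The initial abundances are deterministic and lie in a fixed compact subset of $(0,\infty)$. The matrix $J$ is centred Gaussian, diagonal included, with

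$$\mathbb E\,J_{ij}J_{kl}=\frac{\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk}}N,\qquad -1<\eta<1. \tag{2}$$

We set $m=\langle x\rangle$ and $\ell=\log x$. The two-time correlation is $C_N(t,t')=\langle x(t),x(t')\rangle$.

For a standard normal $Z$, let $w_0(\Delta)=\mathbb P(\Delta+Z>0)$ and $w_j(\Delta)=\mathbb E(\Delta+Z)_+^j$, $j=1,2$. Integration by parts gives $w_2=w_0+\Delta w_1$. All statements about the dynamics assume that

$$\sigma\sqrt{2(1+\eta)\,w_2(-\lambda)}+\frac{\sigma^2(1+\eta)\lambda^2}{2\mu}<1\quad\text{for some }\lambda\ge0. \tag{3}$$

This condition prevents unbounded growth. For any $\sigma$ and $\eta$ it holds when $\mu$ is large. For example, it holds at $(\sigma,\eta,\mu)=(2,0,10)$ with $\lambda=3/2$.

A stationary state $e$ is *uninvadable* if no absent species has a positive growth rate. These states are the solutions of

$$e=(h+\sigma Je)_+ \tag{4}$$

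with $h=1-\mu\langle e\rangle$. We shall allow any scalar $h$. Equation (4) then also describes the fixed points of threshold-linear neural networks.

An *algorithm with $n$ queries* chooses vectors $v_1,\dots,v_n$ in succession, each an arbitrary measurable function of the earlier answers $Jv_1,\dots,Jv_{j-1}$. It has no other access to $J$, and in particular it cannot apply $J^{\mathsf T}$. We may assume that the $v_j$ are orthonormal, and we denote their span by $V$. One extra query places any output in $V$. Randomized algorithms are covered by conditioning on their seed.

## 3. Analytical framework for the model dynamics

### 3.1 Trajectories and local fields for finite-size systems

The three lemmas of this subsection are proved in the Appendix. Constants $C,c_0$ do not depend on $N$ or on time. Define

$$X(t)=\int_0^tx(t')\,dt',\qquad Y(t)=t-\mu\langle X(t)\rangle+\sigma JX(t),$$

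so that $\ell(t)=\ell(0)+Y(t)-X(t)$.

**Lemma 1.** *Assume (3). With high probability $\|J\|\le3$ and, for some $c_0>0$,*

$$\langle f,Af\rangle\le-c_0\|f\|^2\quad\text{for all }f\ge0. \tag{5}$$

*On this event, for all $t,L\ge0$ and $T\ge2$,*

$$\dot m\le m-c_0\|x\|^2,\qquad m\le C,\qquad \int_t^{t+L}\|x\|^2+\Big\langle\sup_{[t,t+L]}x\Big\rangle\le C(1+L), \tag{6}$$

$$\Big\|\sup_{t\le T}\big|X(t)-\max_{t'\le t}Y(t')\big|\Big\|\le C\log T. \tag{7}$$

**Lemma 2.** *Assume (3). There is an algorithm with at most $N^{0.99}$ queries such that, with high probability, $x(t)$ is within distance $\exp(-N^{2/5})$ of $V$ for all $t\le3N^{1/20}$.*

Now consider any algorithm with $n=o(N)$ queries. Given the earlier answers, we may regard $v_1,\dots,v_j$ as fixed, and by orthogonal invariance as coordinate directions. Equation (2) then gives

$$Jv_j=\eta\sum_{i<j}\langle v_j,Jv_i\rangle v_i+\Sigma_j^{1/2}g_j. \tag{8}$$

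Here $\Sigma_j$ equals $1-\eta^2$ on $v_1,\dots,v_{j-1}$, equals $1+\eta$ on $v_j$, and equals $1$ on the orthogonal complement. The $g_j$ are independent standard Gaussian vectors, and $g_1,\dots,g_j$ carry the same information as the first $j$ answers. Put

$$Uf=\sum_j\langle v_j,f\rangle g_j,\qquad U^*f=\sum_j\langle g_j,f\rangle v_j .$$

We need to reveal the answers in small steps. Choose $M\to\infty$ with $nM=o(N)$. On an enlarged probability space, write

$$g_j=M^{-1/2}\sum_{l:\,j(l)=j}\xi_l,\qquad j(l)=\lceil l/M\rceil,$$

with independent standard Gaussian vectors $\xi_l$. For a *cut* $p\in\{0,\dots,nM\}$ define

$$U_pf=M^{-1/2}\sum_{l>p}\langle v_{j(l)},f\rangle\xi_l,\qquad [f,f']_p=\frac1M\sum_{l>p}\langle v_{j(l)},f\rangle\langle v_{j(l)},f'\rangle .$$

Thus $U_0=U$. For $f\in V$, the quantity $[f,f]_p$ decreases from $\|f\|^2$ to $0$ in steps of at most $\|f\|^2/M$.

The *past* $P_p$ is the span of $1$, the $\xi_l$ with $l\le p$, and the $v_j$ with $(j-1)M\le p$. It is determined by $\xi_1,\dots,\xi_p$. If $f^p$ is the projection of $f\in V$ on these $v_j$, then

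$$f^p\in P_p,\qquad Uf-U_pf\in P_p,\qquad \|f-f^p\|^2\le[f,f]_p. \tag{9}$$

**Lemma 3.** *With high probability the following hold, uniformly in $p$ and in vectors of bounded norm.*

*(i) For $f\in V$, $\ \|Jf-Uf-\eta U^*f\|=o(1)$.*

*(ii) For $f,f'\in V$, $\ \langle U_pf,U_pf'\rangle=[f,f']_p+o(1)$ and $\langle f,U_pf'\rangle=[U^*f,f']_p+o(1)$.*

*(iii) Fix $r$ and a bounded Lipschitz function $F$ on $\mathbb R^{2r}$. For $a_1,\dots,a_r\in P_p$ and $f_1,\dots,f_r\in V$,*

$$\langle F(a_1,\dots,a_r,U_pf_1,\dots,U_pf_r)\rangle=\mathbb E_Z\langle F(a_1,\dots,a_r,Z_1,\dots,Z_r)\rangle+o(1),$$

*where $Z$ is centred Gaussian with covariance $[f_i,f_j]_p$.*

*(iv) If $n\le N^{0.99}$, the fraction of rows $(g_{1,i},\dots,g_{n,i})$ lying in an intersection of at most $2\log N$ half-spaces is its standard Gaussian measure up to $o(1)$, uniformly over such sets.*

Part (i) splits the local field into a Gaussian part $Uf$ and a memory term $\eta U^*f$.

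### 3.2 Stationary states in the thermodynamic limit

We shall argue by contradiction along *typical sequences*. These are sequences of realizations, with $N\to\infty$, on which the relevant lemmas hold and their error terms tend to zero. We pass to subsequences freely.

The *law* of a tuple of vectors is the law of their entries at a uniformly chosen site. Vectors of bounded norm have tight laws. We denote limiting random variables by the same letters as the vectors, and $\mathbb P,\mathbb E$ now refer to these limits.

By Lemma 3(ii)–(iii), $(U_pf)^2$ is uniformly integrable for bounded $f\in V$. Since $\|U^*e\|^2=\langle e,UU^*e\rangle$, it follows that

$$\|e\|\le C\ \text{ and }\ e\to0\text{ in law}\quad\Longrightarrow\quad\|U^*e\|\to0. \tag{10}$$

In this subsection $e\in V$, $\|e\|^2\to q\in(0,\infty)$, the scalars $h$ converge, $y=h+\sigma Je$, and the law of $(e,y)$ converges. For a cut $p$ set

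$$\chi_p=\frac{[U^*e,e]_p}{[e,e]_p},\qquad b=U^*e-\chi_pe,\qquad \beta_p^2=[b,b]_p .$$

Then $[e,b]_p=0$, and $\chi_p$ minimizes $[U^*e-\chi e,U^*e-\chi e]_p$ over $\chi$.

Suppose that $[e,e]_p\to\theta>0$, $\chi_p\to\chi$ and $\beta_p\to\beta$. Take a joint limit in law, and let $\mathcal G$ be the σ-field generated by the limits of $e^p$, $b^p$ and $y_0=h+\sigma(Ue-U_pe)$. By Lemma 3(iii), $(U_pe,U_pb)$ tends to $(\sqrt\theta\gamma,\beta\gamma')$, where $\gamma,\gamma'$ are standard normals, independent of each other and of $\mathcal G$. If $\beta=0$, we take $\gamma'$ independent of everything else. Lemma 3(i)–(ii), (9) and Fatou's lemma give

$$y=y_0+\sigma\sqrt\theta\,\gamma+\sigma\eta(\chi e+b), \tag{11}$$

$$\mathbb E\,e\gamma=\chi\sqrt\theta,\qquad \mathbb E\,e\gamma'=\beta, \tag{12}$$

$$\mathbb E\operatorname{Var}(ue+u'b\mid\mathcal G)\le u^2\theta+u'^2\beta^2\qquad(u,u'\in\mathbb R). \tag{13}$$

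We call this a *cut limit* at level $\theta$. Cut limits exist for every $\theta\in(0,q]$, and all have the same law of $(e,y)$. Bessel's inequality gives $\chi^2\theta+\beta^2\le\theta$. We write

$$k=1-\sigma\eta\chi,\qquad \phi=\mathbb P(e=y),\qquad s=\sigma\sqrt\phi .$$

**Proposition 1.** *Suppose that $e(e-y)=0$ almost surely and that $\phi>0$. Then $s(1+\eta)\le1$. Moreover, along cut limits with $\theta\to0$, every limit point of $k$ satisfies $k\ge\max(s,1/2)$.*

*Proof.* Here $o(1)$ refers to $\theta\to0$. Mark by hats a copy of the variables that is conditionally independent given $\mathcal G$. Put

$$\nabla e=\frac{e-\hat e}{\sqrt{2\theta}},\quad \nabla b=\frac{b-\hat b}{\sqrt{2\theta}},\quad \Gamma=\frac{\gamma-\hat\gamma}{\sqrt2},\quad \Gamma'=\frac{\gamma'-\hat\gamma'}{\sqrt2},\quad B=\frac\beta{\sqrt\theta}.$$

Then $\chi^2+B^2\le1$, and (12)–(13) become

$$\mathbb E\,\Gamma\nabla e=\chi,\qquad \mathbb E\,\Gamma'\nabla e=B,\qquad \mathbb E(u\nabla e+u'\nabla b)^2\le u^2+u'^2B^2 .$$

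Let $\mathcal A=\{e=y\}$ and $\mathcal D=\mathcal A\cap\hat{\mathcal A}$. The pairs $(e,y)$ and $(\hat e,\hat y)$ differ by $O(\sqrt\theta)$ in $L^2$. Their common law does not depend on $\theta$, and under it $1_{\mathcal A}$ can be approximated in $L^2$ by Lipschitz functions. Hence

$$2\,\mathbb E\operatorname{Var}(1_{\mathcal A}\mid\mathcal G)=\mathbb P(\mathcal A\triangle\hat{\mathcal A})\to0 .$$

Thus $1_{\mathcal D}$ is close to a $\mathcal G$-measurable variable, and $1_{\mathcal D}\Gamma/\sqrt\phi$ and $1_{\mathcal D}\Gamma'/\sqrt\phi$ are asymptotically orthonormal. Since $\nabla e=0$ outside $\mathcal A\cup\hat{\mathcal A}$, we also have

$$\mathbb E1_{\mathcal D}\Gamma\nabla e=\chi+o(1),\qquad \mathbb E1_{\mathcal D}\Gamma'\nabla e=B+o(1).$$

On $\mathcal D$, equation (11) gives, for any $u$,

$$u\nabla e+\sigma\Gamma=(u+k)\nabla e-\sigma\eta\nabla b .$$

Apply Bessel's inequality to the left side and the variance bound to the right side:

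$$\frac{(u\chi+\sigma\phi)^2+u^2B^2}{\phi}\le(u+k)^2+\sigma^2\eta^2B^2+o(1).$$

The choices $u=\pm\eta s$ cancel the unknown $B$. Every limit point of $k$ therefore satisfies

$$|s\pm(1-k)|\le|k\pm\eta s|. \tag{14}$$

Adding the two inequalities gives $\max(s,|1-k|)\le\max(|k|,|\eta|s)$. Since $|\eta|<1$, we get $|k|\ge s$ and $|k|\ge|1-k|$, so $k\ge\max(s,1/2)$. The lower sign in (14) now gives $s-1+k\le k-\eta s$, which is $s(1+\eta)\le1$. ∎

For an uninvadable state, the whole memory term can be identified.

**Proposition 2.** *Suppose that $e=y_+$ almost surely. Then $\phi=\mathbb P(y\ge0)>0$ and, along a subsequence,*

$$\|y-h-\sigma Ue-(1-k)e\|\to0\quad\text{for some }k\ge\max(s,1/2). \tag{15}$$

*Proof.* If $\phi=0$, then $e=0$ almost surely. By (10), $y$ is then Gaussian with variance $\sigma^2q>0$, which contradicts $\phi=0$. So $\phi>0$, and we fix $k_0\in(|\eta|s,s)$.

*Step 1. There is $\bar\beta>0$ such that no cut limit, at any level, has $k\ge k_0$ and $0<\beta\le\bar\beta$.*

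Consider a cut limit with $k\ge k_0$ and $\beta>0$. Put

$$a=y-(1-k)e=y_0+\sigma\sqrt\theta\gamma+\sigma\eta b .$$

Then $a=ky$ when $y\ge0$, and $a=y$ when $y<0$. In particular $ke=a_+$. Obtain $\tilde a$ from $a$ by replacing $b$ with $\mathbb E[b\mid\mathcal G]$. It is independent of $\gamma'$, and $\mathbb E(a-\tilde a)^2\le\sigma^2\eta^2\beta^2$ by (13). By (12),

$$k\beta=\mathbb E(a_+-\tilde a_+)\gamma'\le\sigma|\eta|\beta\,\big(\mathbb E\,\gamma'^21_{\max(a,\tilde a)>0}\big)^{1/2}.$$

The event $|a-\tilde a|>\sqrt\beta$ has probability at most $\sigma^2\beta$. By independence and Cauchy–Schwarz, the last expectation is at most

$$\mathbb P(\tilde a>-\sqrt\beta)+\sigma\sqrt{3\beta}\le\mathbb P(y>-2\sqrt\beta)+\sigma^2\beta+\sigma\sqrt{3\beta}.$$

This bound depends on the cut only through $\beta$, and it tends to $\phi$ as $\beta\to0$. For small $\beta$ we obtain $k<k_0$, a contradiction.

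*Step 2. Moving the cut to the start of the algorithm.*

By Proposition 1, there are cuts $p^*$ whose limit has level $\theta\le\bar\beta^2$ and $k>k_0$. Since $\beta^2\le\theta$, Step 1 gives $\beta_{p^*}\to0$.

For $p\le p^*$, the numbers $\chi_p$ are uniformly bounded. Their minimizing property gives

$$0\le\beta_{p-1}^2-\beta_p^2\le\frac{\|U^*e-\chi_pe\|^2}{M}=o(1),\qquad (\chi_p-\chi_{p^*})^2[e,e]_{p^*}\le\beta_p^2 .$$

Suppose that $\beta_0$, the value at the cut $p=0$, does not tend to zero. By the first bound, for every small $\varepsilon>0$ there are cuts $p\le p^*$ with $\beta_p\to\varepsilon$. By the second, their limit still has $k\ge k_0$ if $\varepsilon$ is small. This contradicts Step 1.

Hence $\|U^*e-\chi e\|\to0$ for a constant $\chi$. Along this subsequence every cut limit has the same $\chi$, so Proposition 1 gives $k\ge\max(s,1/2)$. Lemma 3(i) yields (15). ∎

## 4. Results

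We first treat all $|\eta|<1$, and then prove a further result for $\eta=0$.

### 4.1 Regime $-1<\eta<1$: stationary states and diversity

**Theorem 1.** *Let $-1<\eta<1$.*

*(a) If $\sigma>\sigma_c$, there is $c=c(\sigma,\eta)>0$ such that, for every algorithm with $o(N)$ queries, with high probability*

$$\|e-(h+\sigma Je)_+\|\ge c\|e\|\qquad\text{for all }e\in V,\ h\in\mathbb R. \tag{16}$$

*(b) If $0<\sigma<\sigma_c$ and $\delta>0$, an algorithm with a number of queries independent of $N$ finds, with high probability, $e\neq0$ and $h>0$ such that $\|e-(h+\sigma Je)_+\|\le\delta\|e\|$.*

*Proof.* (a) Otherwise there is a typical sequence with $\|e\|=1$ and $\|e-y_+\|\to0$. Clearly $h$ is bounded above. If $h\to-\infty$, then $e\to0$ in law. By (10), $(Je)^2$ is then uniformly integrable, so $\|y_+\|\to0$, which is impossible. Thus we may assume that $h\to\sigma\Delta$ with $\Delta$ finite.

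Proposition 2 gives $y-(1-k)y_+=h+\sigma Ue+o(1)$ in norm. The left side has the sign of $y$, and its positive part is $ky_+$. Since $Ue$ is asymptotically standard normal, with convergence of second moments,

$$\phi=w_0(\Delta),\qquad k^2=\sigma^2w_2(\Delta).$$

The inequality $k\ge s$ now reads $w_2\ge w_0$, which forces $\Delta\ge0$. Hence $\phi\ge1/2$, and Proposition 1 gives $\sigma(1+\eta)\le\sqrt2$. This is a contradiction.

(b) We use a message-passing iteration of the type studied in [13]. The function $\sigma(w_2+\eta w_0)/\sqrt{w_2}$ equals $\sigma/\sigma_c<1$ at $\Delta=0$ and diverges as $\Delta\to\infty$. Choose $\Delta>0$ where it equals one. With $\chi=w_0/\sqrt{w_2}$, we have $k=1-\sigma\eta\chi=\sigma\sqrt{w_2}$.

Query successively $u_0=1$ and $u_{r+1}=(\Delta+Uu_r)_+/\sqrt{w_2}$. By Lemma 3, $\|u_r\|\to1$, and the limits $c_r\in[0,1]$ of $\langle u_r,u_{r+1}\rangle$ satisfy $c_{r+1}=F(c_r)$. Here

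$$F(c)=\mathbb E(\Delta+Z)_+(\Delta+Z')_+/w_2$$

for standard normals of correlation $c$. The Hermite expansion shows that $F$ is convex on $[0,1]$. Also $F(1)=1$ and $F'(1)=w_0/w_2<1$. Therefore $c_r\to1$.

Gaussian integration by parts, tested against vectors of $V$, gives $U^*u_{r+1}=\chi u_r+o(1)$. Take $e=u_{r+1}$, $h=\sigma\Delta$ and $a=\sigma(\Delta+Uu_r)$. Then

$$h+\sigma Je=a+(1-k)e+O(\|u_{r+1}-u_r\|)+o(1).$$

Since $a_+=ke$, the positive part of $a+(1-k)e$ is $e$. It suffices to take $r$ large. ∎

Exact nonzero solutions of (4) always exist for some $h$: they are the symmetric Nash equilibria of the game with payoff matrix $\sigma J-I$. The obstruction in (a) concerns the ability to reach them.

We turn to the dynamics. From now on $V$ is the space of Lemma 2. We treat $x(t)$ and its time averages as elements of $V$, since the projection error is negligible.

**Theorem 2.** *Let $-1<\eta<1$ and assume (3). For every $\delta>0$ there are $\varepsilon,T_0>0$ such that the following holds with high probability. For every $T\in[T_0,N^{1/20}]$, and all $t\in[0,T]$ outside a set of measure at most $\delta T$,*

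$$\frac1N\#\{i:x_i(t)\ge e^{-\varepsilon T}\}\le\frac1{\sigma^2(1+\eta)^2}+\delta. \tag{17}$$

The proof uses time windows in which abundant and rare species are well separated.

**Lemma 4.** *Along a typical sequence, let $T\to\infty$, $T\le N^{1/20}$ and $1\le\tau=o(T)$. There are $r\to\infty$ and $L$, with $\tau\ll L\ll T$, such that the following holds for all but a vanishing fraction of $t_0\in[0,T]$. Put $I=[t_0,t_0+L]$ and $S=\{i:\ell_i(t_0)\ge-L\}$. Apart from $o(N)$ sites,*

- *every $i\in S$ has $|\ell_i|\le L/r$ at both ends of $I$;*
- *every $i\notin S$ has $\ell_i\le-rL/2$ throughout $I$.*

*Proof.* Choose an integer $r\to\infty$ with $r^{2r+2}\tau\le T$. The intervals $[r^{2j-1}\tau,r^{2j+1}\tau)$, $1\le j\le r$, are disjoint. One of them contains $|\ell_i(t)|$ for at most a fraction $1/r$ of the pairs $(i,t)$ with $t\le2T$. For this $j$, let $L=r^{2j}\tau$.

By Markov's inequality, for all but a vanishing fraction of $t_0$, only $o(N)$ sites have $|\ell_i|\in[L/r,rL)$ at either end of $I$. By (6), only $o(N)$ sites have $\ell_i\ge L/r$ at either end. Since $\int_I\|\dot\ell\|^2\le CL$, only $o(N)$ of the $\ell_i$ vary by more than $rL/4$ on $I$. All other sites behave as claimed. ∎

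For such a window, let $e$ be the time average of $x$ on $I$, and let $y=1-\mu\langle e\rangle+\sigma Je$. Then

$$y-e=\frac{\ell(t_0+L)-\ell(t_0)}L. \tag{18}$$

In the limiting law, $e=y$ on $S$ and $e=0$ outside $S$. Suppose that $|S|/N\to\phi_S>0$. Then $\|e\|$ stays away from zero, because $\|e\|\to0$ would give $y\to1$. Proposition 1 yields

$$\sigma^2(1+\eta)^2\phi_S\le1. \tag{19}$$

*Proof of Theorem 2.* Otherwise there is a typical sequence with $\varepsilon\to0$ and $T\to\infty$ along which (17) fails for a fraction at least $\delta$ of the times. Apply Lemma 4 with $\tau=1+\varepsilon T$, choosing $t_0$ among these times. Every species counted in (17) belongs to $S$, which contradicts (19). ∎

### 4.2 Regime $-1<\eta<1$: aging

For a time interval $I$, let $\bar x_I$ be the average of $x$ on $I$, and put

$$\bar C(I)=\frac1{|I|^2}\int_I\int_IC_N(t,t')\,dt\,dt'=\|\bar x_I\|^2 .$$

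**Theorem 3.** *Let $-1<\eta<1$ and $\sigma>\sigma_c$, and assume (3). There are $c,T_0>0$ and an integer $K$ such that, with high probability, the following hold for every $T\in[T_0,N^{1/20}]$.*

*(a) If $I_1,\dots,I_K$ divide $I=[0,T]$ into equal intervals, then*

$$\frac1K\sum_j\big\langle|\bar x_{I_j}-\bar x_I|\big\rangle\ge c,\qquad \frac1K\sum_j\bar C(I_j)-\bar C(I)\ge c^2. \tag{20}$$

*(b) There are times $cT\le t_1<t_2\le T$ and at least $cN$ species with*

$$x_i(t_1)\le e^{-cT},\qquad \int_{t_1}^{t_2}x_i\,dt\ge cT,\qquad x_i(t_2)\le e^{-cT}.$$

For a fixed time-translation invariant correlation function, the difference in (20) would vanish as $T\to\infty$. Part (a) thus says that, at every age in the stated range, a definite amount of correlation is lost on time differences proportional to that age.

*Proof.* Take a typical sequence with $T\to\infty$. For $u\in[0,1]$, put $\mathcal X(u)=X(Tu)/T$ and $\mathcal Y(u)=Y(Tu)/T$. By (6),

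$$\int_0^1\big(\|\mathcal X'\|^2+\|\mathcal Y'\|^2\big)\,du\le C. \tag{21}$$

The empirical laws of these paths are therefore tight in $C([0,1])^2$. By (7), every limit satisfies $\mathcal X(u)=\max_{u'\le u}\mathcal Y(u')$.

*Claim: no limit satisfies $\mathcal X=\mathcal Y_+$ almost surely.*

Suppose that one does. For $u>0$, the norm $\|\mathcal X(u)\|$ stays away from zero, since otherwise $\mathcal Y(u)\to u$. Apply Proposition 2 to $e=\mathcal X(u)$, $y=\mathcal Y(u)$, for all rational $u>0$ along a diagonal subsequence. Since $1-k\le1/2$ and $0\le\mathcal X(u)\le\mathcal X(1)$,

$$\mathcal Y(u)\le1+\sigma|U\mathcal X(u)|+\tfrac12\mathcal X(1),$$

up to a vector of vanishing norm. Take the maximum over $u=j/r$, $0\le j\le r$. By (7) and (21),

$$\mathcal X(1)\le2+2\sigma\max_{j\le r}|U\mathcal X(j/r)|+\zeta_r,\qquad \limsup_N\|\zeta_r\|\le Cr^{-1/2}.$$

As $r$ is arbitrary, $\mathcal X(1)^2$ is uniformly integrable. By (15), so is $\mathcal Y(1)^2$. Hence $\mathcal X(1)-\mathcal Y(1)_+$, which tends to zero in law, tends to zero in norm. The proof of Theorem 1(a) excludes this, and the claim follows.

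(a) If the first inequality fails, there is a typical sequence with $K,T\to\infty$ along which its left side tends to zero. Summing over the intervals and using $m\le C$, we get $\langle|\mathcal X(u)-u\mathcal X(1)|\rangle\to0$. So the limiting path $\mathcal X$ is linear.

If its slope is positive, the running maximum of $\mathcal Y$ is strictly increasing, and $\mathcal Y=\mathcal X$. If its slope is zero, then $\mathcal Y\le0$. In both cases $\mathcal X=\mathcal Y_+$, contrary to the claim. The second inequality follows by Cauchy–Schwarz, because its left side equals $K^{-1}\sum_j\|\bar x_{I_j}-\bar x_I\|^2$.

(b) There is $c_1>0$ such that every large age $T\le N^{1/20}$ admits a time $t\le T$ and at least $c_1N$ species with

$$X_i(t)\ge c_1T,\qquad x_i(t)\le e^{-c_1T}. \tag{22}$$

Indeed, $\ell(Tu)/T=\mathcal Y(u)-\mathcal X(u)+o(1)$. A failure of this assertion would give a limit with $\min(\mathcal X,\mathcal X-\mathcal Y)=0$, that is, $\mathcal X=\mathcal Y_+$. Since $m\le C$, the time in (22) satisfies $t\ge c_1^2T/C$. By Markov's inequality, at least $c_1N/2$ of these species also have $X_i(T)\le C_1T$, for a suitable constant $C_1\ge1$. Call their set $E(T)$.

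Put $\rho=c_1/(2C_1)$, and consider $r=\lceil4/c_1\rceil$ ages $\rho^jT$, $0\le j<r$. The corresponding sets have total size at least $2N$. Two of them, at ages $T'\le\rho T''$, therefore share at least $N/r^2$ species. Let $t_1,t_2$ be their times from (22). Each shared species satisfies

$$X_i(t_1)\le X_i(T')\le c_1T''/2,\qquad X_i(t_2)\ge c_1T''.$$

This gives $t_1<t_2$ and all the bounds in (b), after decreasing $c$ and increasing $T_0$. ∎

### 4.3 Regime $\eta=0$: absence of faster relaxation

Theorem 3 leaves room for fast chaotic motion on top of the aging. For independent couplings we can exclude it. Define

$$D(T,\tau)=\frac1T\int_0^T\|x(t+\tau)-x(t)\|^2dt .$$

**Theorem 4.** *Let $\eta=0$ and assume (3). For every $\delta>0$ there are $\varepsilon,T_0>0$ such that, with high probability,*

$$D(T,\tau)\le\delta\qquad\text{for all }T\in[T_0,N^{1/20}],\ 0\le\tau\le\varepsilon T.$$

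For $\sigma>\sqrt2$, inequality (20) shows that two of the $\bar x_{I_j}$ are at distance at least $c$. By Jensen's inequality, $D(T,\tau)\ge c^2/K$ for some $\tau\le T$. Hence, for each small fixed $\delta$, the first lag at which $D$ exceeds $\delta$ lies between $\varepsilon T$ and $T$.

*Proof.* Suppose that $D(T,\tau)>\delta$ along a typical sequence with $T\to\infty$ and $\tau=o(T)$. Apply Lemma 4 with $\tau+\log T+T/\sqrt{\log N}$ in place of $\tau$. A bar denotes the time average over the window $I$, so that $e=\bar x$.

We have

$$\frac1L\int_{t_0}^{t_0+L-\tau}\|x(t+\tau)-x(t)\|^2dt\le4\,\overline{\|x-e\|^2}\le C .$$

The average of the left side over $t_0$ is at least $\delta-o(1)$, by (6). We can therefore choose a window as in Lemma 4 with

$$\overline{\|x-e\|^2}\ge\delta/8. \tag{23}$$

*Step 1. Uniform integrability.* For $R>0$, let $\psi(0)=0$ and $\psi'(z)=(1-R/z)_+$, so that $0\le\psi(z)\le z$. Then

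$$\frac d{dt}\langle\psi(x)\rangle=\langle(x-R)_+,\dot Y-x\rangle\le-\tfrac12\|(x-R)_+\|^2+\tfrac12\|\dot Y1_{x>R}\|^2 .$$

The set $\{x>R\}$ has at most $CN/R$ sites. Since $\eta=0$, Lemma 3 gives $\|\dot Y1_{x>R}\|\le\epsilon_R(1+\|x\|)$ for large $N$, uniformly in time, with $\epsilon_R\to0$ as $R\to\infty$. Integrating over $I$, we obtain

$$\lim_{R\to\infty}\limsup_N\overline{\|(x-R)_+\|^2}=0. \tag{24}$$

Thus $\|x(t)\|^2$ is uniformly integrable in time, and $e^2$ is uniformly integrable over sites. By (23), $\bar m=\langle e\rangle$ stays away from zero, and so $\phi_S>0$. From (18) and (19),

$$\langle e,y-e\rangle\to0,\qquad \sigma^2\phi_S\le1. \tag{25}$$

*Step 2. The abundant species are selected by a convex condition.* Take a uniform grid of $\lfloor\log N\rfloor$ times in $[0,t_0]$. By (6) and (7), $X(t_0)$ differs from the maximum of $Y$ on the grid by a vector of norm $O(\log T+T/\sqrt{\log N})=o(L)$. By Lemma 4, the set $S$ therefore agrees, up to $o(N)$ sites, with

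$$\{i:\ Y_i(t)-Y_i(t_0)\le L\ \text{ for all grid times }t\}.$$

For $\eta=0$, equation (8) reads $Jv_j=g_j$. Up to the error in Lemma 2, each $Y_i(t)$ is thus an affine function of the row $(g_{1,i},\dots,g_{n,i})$. So $S$ consists, up to $o(N)$ sites, of the rows in a convex polyhedron.

The standard Gaussian measure conditioned on a convex set satisfies

$$\operatorname{Var}F\le\mathbb E|\nabla F|^2 \tag{26}$$

for smooth Lipschitz $F$, by the Brascamp–Lieb inequality [20]. Let $f_1,f_2\in V$ be orthonormal. Lemma 3(iv), applied with two additional half-spaces, shows that every limit of the law of $(Uf_1,Uf_2)$ over the sites of $S$ satisfies (26).

Suppose that $f\in V$ has norm one and mean $o(1)$, and that its norm outside $S$ is $o(1)$. If $\bar z$ is the mean of $Uf$ over $S$, then

$$\sigma\langle f,Uf\rangle=\langle f,\sigma1_S(Uf-\bar z)\rangle+o(1)\le\sigma\sqrt{\phi_S}+o(1)\le1+o(1). \tag{27}$$

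These conclusions persist if $S$ is changed on $o(N)$ sites. We use this freedom to enlarge $S$ to $\{i:\max_I\ell_i\ge-3L\}$.

*Step 3. Volterra's identity for the relative abundances.* At both ends of $I$ we have $m\ge e^{-o(L)}$, because $\phi_S>0$. By (6), it follows that $m\ge e^{-2L}$ on $I$ and that $\overline{\|x\|^2/m}\le C$. Put

$$d(t)=x(t)-\frac{m(t)}{\bar m}e .$$

This vector has mean zero, and $\overline{\|d\|^2/m}\le C$. Its norm outside $S$ and its distance to $V$ are $o(m)$. Hence (27) gives $\langle d,Ad\rangle\le o(1)(\|d\|^2+m^2)$, uniformly on $I$.

Direct differentiation gives

$$\frac d{dt}\Big(\log m-\frac{\langle e,\ell\rangle}{\bar m}\Big)=\frac{\langle d,Ad\rangle}m+\frac{\langle d,Ae\rangle}{\bar m}.$$

The last term averages to zero because $\bar d=0$. The left side averages to $o(1)$, by (18) and (25). Since the positive part of $\langle d,Ad\rangle/m$ has vanishing average, so does its negative part. As $m\le C$, we conclude that $\langle d,Ad\rangle\to0$ in normalized measure on $I$.

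*Step 4. The equality case.* We show that $\|d\|\to0$ in measure. Otherwise there are times along which $\|d\|\to\rho\in(0,\infty)$, $m/\bar m\to\nu$ and $\langle d,Ad\rangle\to0$. Put $f_1=d/\|d\|$, and write $e=\alpha_1f_1+\alpha_2f_2$ with $f_1,f_2$ orthonormal. Let $(z_1,z_2)$ be the limit of $(Uf_1,Uf_2)$ on $S$.

Equality holds asymptotically in (27). Therefore $\operatorname{Var}z_1=1$, and in the limiting law on $S$,

$$d=\rho\sigma(z_1-\mathbb Ez_1),\qquad e=1-\mu\bar m+\sigma(\alpha_1z_1+\alpha_2z_2).$$

We use a standard rigidity argument, as in [21]. Expanding (26) for $z_1+\epsilon F$ to first order gives $\operatorname{Cov}(z_1,F)=\mathbb E\,\partial_1F$. Applied to trigonometric functions, this identity shows that $z_1$ is Gaussian and independent of $z_2$. Then $e\ge0$ forces $\alpha_1=0$, and $x=d+\nu e\ge0$ forces $\rho+\nu\alpha_1=0$. This contradicts $\rho>0$.

*Step 5. The total abundance.* By (24), $\overline{\|d\|^2}\to0$. Thus $x-e=(m/\bar m-1)e+o(1)$ in mean square. On the other hand,

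$$\overline{\langle x-e,A(x-e)\rangle}=\frac{m(t_0+L)-m(t_0)}L-\langle e,y-e\rangle\to0 .$$

Since $\langle e,Ae\rangle\le-c_0\|e\|^2$ by (5), we get $\overline{\|x-e\|^2}\to0$. This contradicts (23). ∎

## 5. Summary and discussion

We have given an affirmative answer, for the Lotka–Volterra model, to the question of [3] about aging with nonlinear and asymmetric interactions. Under condition (3), and up to times $N^{1/20}$, the model ages for every $|\eta|<1$ and every $\sigma>\sqrt2/(1+\eta)$.

The proof also explains the role of the stationary states. A stationary community that can be computed from $o(N)$ products obeys May's bound. If it is also uninvadable, it contains at least half of the species. Above $\sigma_c$ these requirements are incompatible, however many stationary states exist. Time averages that settled would form such a community, so they must keep changing on the scale of the age. Both propositions of Section 3.2 use $|\eta|<1$. At $\eta=1$, approximate stationary states can instead be found by projected gradient ascent.

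Several questions remain open. We have not shown that $C_N$ approaches a unique function of $t/t'$, nor that May's bound holds with a strict gap, as predicted in [10]. Theorem 4 relies on a convexity argument that does not apply when $\eta\neq0$. Theorem 1(b) concerns an auxiliary algorithm, and makes no claim about the convergence of (1) below $\sigma_c$. Finally, the exponent $1/20$ comes from the simulation in Lemma 2, and we do not expect it to be optimal.

## Appendix. Estimates for a finite system

We use the Sudakov–Fernique comparison, Gaussian concentration, norm bounds for Gaussian matrices and the Vapnik–Chervonenkis inequality in their standard forms [22].

**Proof of Lemma 1.** We can write $J=aW+a'W^{\mathsf T}$, where $a^2+a'^2=1$ and $W$ has independent $\mathcal N(0,1/N)$ entries. Hence $\|J\|\le2\sqrt2+o(1)$ with high probability.

For unit vectors $f,f'$, the variance of $\langle f,Jf\rangle-\langle f',Jf'\rangle$ is

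$$\frac{2(1+\eta)}N\big(1-\langle f,f'\rangle^2\big)\le\frac{2(1+\eta)}N\|f-f'\|^2 .$$

We may therefore compare with the process $\sqrt{2(1+\eta)}\langle f,g\rangle$, where $g$ is a standard Gaussian vector. If $f\ge0$ and $\langle f\rangle\le z$, then $\langle f,g\rangle\le\lambda z+\|(g-\lambda)_+\|$. Apply Sudakov–Fernique and concentration on a fine finite grid of $z\in[0,1]$. With high probability, all nonnegative unit vectors satisfy

$$\langle f,Jf\rangle\le\sqrt{2(1+\eta)}\Big(\lambda\langle f\rangle+\sqrt{w_2(-\lambda)}\Big)+o(1).$$

Maximizing the resulting bound on $\langle f,Af\rangle$ over $\langle f\rangle$, and using (3), proves (5).

Now $\dot m=m+\langle x,Ax\rangle\le m-c_0\|x\|^2\le m-c_0m^2$. This bounds $m$ and, after integration, $\int\|x\|^2$. The bound on the supremum in (6) follows from $\dot x=x(\dot Y-x)\le\dot Y^2/4$.

Finally, $e^{X(t)}=1+x(0)\int_0^te^{Y}$, so $X(t)\le\max_{t'\le t}Y(t')+\log(1+CT)$. Since $X$ increases,

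$$\max_{t'\le t}Y(t')-X(t)\le\log\big(\sup_{[0,T]}x/x(0)\big).$$

Equation (6) and Jensen's inequality for the concave function $\log^2(3+z)$ give (7). ∎

**Proof of Lemma 2.** A union bound over subsets shows that, with high probability, all principal submatrices satisfy

$$\|J_{HH}\|\le C\sqrt{|H|\log N/N}. \tag{28}$$

In particular $|J_{ij}|\le C\sqrt{\log N/N}$. Put $\Lambda=\sqrt{N\log N}$. Since $m\le C$, we have $|\dot Y_i|\le C\Lambda$, and hence $x_i\le C\Lambda$, at all times.

*The algorithm.* The norm $|f|_*=\max_i|f_i|+\Lambda\langle|f|\rangle$ satisfies

$$\max_i|(Af)_i|\le C|f|_*,\qquad |f\,Af'|_*\le C|f|_*|f'|_* .$$

Consider the solution of (1) started at a point $\tilde x$ with $|\tilde x|_*\le C\Lambda$. By comparison with $\dot z=z+Cz^2$, it is analytic and $O(\Lambda)$ in this norm on a complex disc of radius $2\delta t$, where $\delta t=c/\Lambda$. Its Taylor coefficients obey

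$$(r+1)x^{[r+1]}=x^{[r]}+\sum_{i+j=r}x^{[i]}Ax^{[j]} .$$

Thus $R+1$ queries determine its Taylor polynomial $Q(t)$ of degree $R$, together with $AQ(t)$, and place $Q(t)$ in $V$. On $[0,\delta t]$ the error is at most $C\Lambda2^{-R}$. We start at $x(0)$ and take as the next starting point

$$\tilde x\,\exp\int_0^{\delta t}\big(1+AQ(t)\big)\,dt .$$

Each step makes an error $O(2^{-R})$ in every log-abundance. With $R=\lceil N^{0.43}\rceil$, reaching time $3N^{1/20}$ takes $O(N^{0.98}\sqrt{\log N})$ queries.

*Propagation of errors.* Let $\hat x$ be the exact solution restarted at each computed point, and let $\epsilon=\log\hat x-\log x$. As long as $\max_i|\epsilon_i|\le\log2$, the starting points satisfy the bound required above. Between restarts,

$$\dot\epsilon=-z\epsilon+(A+I)(z\epsilon),\qquad 0\le z\le2x .$$

On a given unit time interval, let $H$ be the set of sites whose abundance exceeds $N^{1/4}$ at some time. By (6), $|H|\le CN^{3/4}$. Let $\Omega$ be the diagonal matrix equal to $N^{1/8}$ on $H$ and to $1$ elsewhere. By (28), the blocks $HH$, $HH^c$, $H^cH$ and $H^cH^c$ of $\Omega(A+I)\operatorname{diag}(z)\Omega^{-1}$ have norms at most

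$$CN^{-1/8}\sqrt{\log N}\,\Lambda,\qquad CN^{3/8},\qquad CN^{-1/8}\Lambda,\qquad CN^{1/4},$$

respectively. The term $-z\epsilon$ is dissipative. Hence $\|\Omega\epsilon\|$ grows at a rate at most $CN^{3/8}\log N$. Changing $\Omega$ costs a factor at most $N^{1/8}$ per unit time.

The total error is therefore at most

$$N^C\,2^{-R}\exp\big(CN^{0.425}\log N\big).$$

For large $N$ this is below $\exp(-N^{0.42})$, so the condition $\max_i|\epsilon_i|\le\log2$ persists. The polynomials $Q$ then approximate $x$ with the stated accuracy. ∎

**Proof of Lemma 3.** (i) For $i\le j$, put $E_{ij}=\langle v_i,g_j\rangle$. The vectors $v_1,\dots,v_j$ are determined before $g_j$, so these entries are independent $\mathcal N(0,1/N)$ variables. The triangular matrix $E$ thus has norm $o(1)$ with high probability. For $i<j$, equation (8) gives $\langle v_j,Jv_i\rangle=\langle v_j,g_i\rangle$. Therefore

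$$(J-U-\eta U^*)v_j=\big(\sqrt{1-\eta^2}-1\big)\sum_{i<j}E_{ij}v_i+\big(\sqrt{1+\eta}-1\big)E_{jj}v_j-\eta\sum_{i\ge j}E_{ji}v_i .$$

On $V$, this operator has norm at most $C\|E\|$.

(ii) Since $nM=o(N)$, the map $\alpha\mapsto\sum_l\alpha_l\xi_l$ from Euclidean $\mathbb R^{nM}$ is an isometry up to $o(1)$. This gives the first identity.

Let $\omega_j$ be the fraction of block $j$ that lies after the cut. At most one block $j_0$ is split, and

$$U_pf'=\sum_j\omega_j\langle v_j,f'\rangle g_j+\langle v_{j_0},f'\rangle\zeta_p .$$

The Gaussian bridge $\zeta_p$ has independent entries of variance at most one. It is independent of all the $g_j$, and hence of $V$. Chi-square tail bounds show that its projection on $V$ has norm $o(1)$, simultaneously for all $p$. Pairing with $f$ proves the second identity.

(iii) Fix $p$ and condition on $\xi_1,\dots,\xi_p$. Fix also the vectors $a_j\in P_p$ and the coefficients of $r$ linear combinations of the remaining $\xi_l$. The $N$ summands are then independent. By Hoeffding's inequality, a deviation $\varepsilon$ has probability at most $2e^{-cN\varepsilon^2}$.

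The parameters range over a bounded set of dimension $O(nM)$. Both sides are Lipschitz in them, by the approximate isometry in (ii). A net of size $e^{O(nM)}=e^{o(N)}$ and a union bound over $p$ give uniformity, so the coefficients may depend on the realization. A diagonal argument handles all $r$, all norm bounds and a countable determining family of test functions.

(iv) The rows are independent standard Gaussian vectors. Intersections of $r$ half-spaces in $\mathbb R^n$ have VC dimension $O(nr\log(2r))$ [23], which is $o(N)$ here. For a class of VC dimension $d$, the expected uniform deviation is $O(\sqrt{d/N})$ [22]. ∎

## References

[1] A. Crisanti and H. Sompolinsky, Phys. Rev. A **36**, 4922 (1987).

[2] L. F. Cugliandolo, J. Kurchan, P. Le Doussal and L. Peliti, Phys. Rev. Lett. **78**, 350 (1997).

[3] D. A. Stariolo and F. L. Metz, *Zero-temperature dynamics of the spherical model with non-reciprocal interactions*, arXiv:2511.16836.

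[4] M. Opper and S. Diederich, Phys. Rev. Lett. **69**, 1616 (1992).

[5] G. Bunin, Phys. Rev. E **95**, 042414 (2017).

[6] V. Ros, F. Roy, G. Biroli and G. Bunin, *Quenched complexity of equilibria for asymmetric generalized Lotka–Volterra equations*, arXiv:2304.05284.

[7] T. Louis-Sarrola and V. Ros, *Fragile vs robust multiple equilibria phases in generalized Lotka–Volterra model with non-reciprocal interactions*, arXiv:2602.10856.

[8] F. Roy, G. Biroli, G. Bunin and C. Cammarota, J. Phys. A **52**, 484001 (2019).

[9] T. Arnoulx de Pirey and G. Bunin, *Aging by near-extinctions in many-variable interacting populations*, arXiv:2206.15229.

[10] T. Arnoulx de Pirey and G. Bunin, *Many-species ecological fluctuations as a jump process from the brink of extinction*, arXiv:2306.13634.

[11] R. M. May, Nature **238**, 413 (1972).

[12] M. Clenet, H. El Ferchichi and J. Najim, *Equilibrium in a large Lotka–Volterra system with pairwise correlated interactions*, Stochastic Process. Appl. **153** (2022).

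[13] M.-Y. Gueddari, W. Hachem and J. Najim, *Elliptic approximate message passing and an application to theoretical ecology*, arXiv:2402.08271.

[14] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[15] M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC (2018).

[16] A. Montanari, *Optimization of the Sherrington–Kirkpatrick Hamiltonian*, FOCS (2019).

[17] B. Huang and M. Sellke, *Tight Lipschitz hardness for optimizing mean field spin glasses*, FOCS (2022).

[18] A. Montanari and E. Subag, *Tight Lipschitz hardness for solving random polynomial equations*, arXiv:2611.28390.

[19] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).

[20] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[21] T. A. Courtade and M. Fathi, *Stability of the Bakry–Émery theorem on $\mathbb R^n$*, J. Funct. Anal. **279** (2020).

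[22] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[23] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, J. ACM **36**, 929 (1989).
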